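# Tumors and Critical Points of Symmetric Self-Correction on Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bit is transmitted down the $r$-ary tree with correlation $p$ along each edge. Every $k$ generations, each block of $r^k$ descendants of a vertex is rewritten by a random rule which commutes with the sign flip and with the tree automorphisms. Gandolfi and Guenzani showed that for the majority rule the critical points tend to the Ising point $1/r$, and suggested that the gain is tied to the creation of large wrong regions, or tumors. We determine the trade-off for large $k$. If the rule has to preserve the joint law of any $t$ signals of a block, with $t\ge2$ even, then the best critical point for maximum likelihood reconstruction tends to $r^{-1/2-1/(t+2)}$. Rules which approach $1/r$ must create, with probability $r^{-o(k)}$, regions where wrong signals exceed right ones by $r^{k-o(k)}$. Both conclusions fail if the rule need not commute with the automorphisms.

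## 1 Introduction

We study the transmission of a fair sign $\sigma_0$ down the regular tree with forward branching rate $r\geq2$, each edge reversing the signal with probability $\varepsilon<1/2$. With $p=1-2\varepsilon$, the sign can be reconstructed from distant generations exactly when $p>1/\sqrt r$, the Kesten–Stigum point [2, 3, 4].

In [1] Gandolfi and Guenzani introduce within-descent self-correction. Every $k$ generations, the $r^k$ descendants of a vertex, which form a *block*, are set equal to their majority. They show that the resulting critical points tend to the Ising point $1/r$ as $k\to\infty$. They also observe that a wrong majority produces a large wrong region, which they call a tumor, and they suggest that tumors may be inseparable from improved transmission.

Our purpose is to find out how much of the improvement in [1] can be had without tumors. We allow any random within-descent rule which is *symmetric*, meaning that, like the majority rule, it favors neither a sign nor any one of a group of siblings. Reconstruction is by maximum likelihood.

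In section 2 we measure the clustering created by a rule. For $d\ge1$, $V_d$ is the largest factor by which the rule multiplies the mean square of a polynomial of degree at most $d$ in the signals of a block. We have $V_d=1$ exactly when no set of $2d$ signals of the block has its law changed.

In section 3 we construct symmetric rules which reconstruct beyond the Kesten–Stigum point even with $V_d=1$. They write an estimate of the ancestor into a few uniform regions, large enough to be read from later generations and rare enough to be hidden from $2d$-point correlations. We use the known fact that $n$ signs which are $2d$-wise independent can all agree with probability of order $n^{-d}$ (see [5]). Independent groups of bits with heavy tails are used in a similar way in [6, Corollary 11].

Section 4 contains our main result, a lower bound showing that these rules are asymptotically optimal. For $0\le a\le d$, the best critical point of a symmetric rule with $V_d\le r^{ak}$ converges, as $k\to\infty$, to
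$$r^{-\frac12-\frac{1+a}{2d+2}}.$$
For $a=0$ this gives a sequence of critical points $r^{-3/4},r^{-2/3},r^{-5/8},\dots$, which lie strictly above the Ising point and increase to the Kesten–Stigum point. The Ising point is reached only at $a=d$. We also show that symmetric rules approaching it must produce tumors of nearly the size of the block, on the exponential scale. In this sense the suggestion of [1] is correct.

The closest result we know is that of Derksen, Ivanov, Lee and Viola [6, Theorem 7]: after noise, $2d$-wise independent bits look uniform to tests invariant under *all* permutations. Here the group is the much smaller automorphism group of a tree, the reference measure is not a product, and the noise needed turns out to be a power of the block size. One ingredient of our proof, the division of moment generating polynomials, comes from Schramm and Wein [7] and from Rush, Skerman, Wein and Yang [8].

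In section 5 we show that the tree symmetry cannot be dropped. A rule which can tell siblings apart reaches the Ising point with $V_d=1$, merely by exchanging the signals of siblings. Channels on larger alphabets which hide the root from the census or from low degree statistics were studied in [9, 10].

Some questions remain. Our upper and lower bounds on $V_d$ differ by a power of $k$, and say nothing for small $k$. The rules of section 3 preserve the law of $2d$ signals, but not their law conditioned on the ancestor. The lower bound applies also under that stronger requirement, and we do not know whether it is then attained.

## 2 Symmetric rules

Fix integers $r\ge2$ and $d\ge1$. Throughout, $k\ge k_0(r,d)$ is large, and $c,C$ denote positive constants depending only on $r$ and $d$, which may change from line to line. We put
$$N=r^k,\qquad \lambda=(rp^2)^k .$$

Consider a vertex $o$ with a fair signal $\sigma$, and the block $B$ of its $N$ descendants $k$ generations down. Let $X\in\{-1,1\}^B$ be the transmitted signals and $\mu$ their law. A *rule* $\Phi$ is a Markov kernel on $\{-1,1\}^B$, which may depend on $p$. We write $Y$ for its output on the input $X$. The rule is *symmetric* if it commutes with the global sign flip and with the automorphisms of the tree of depth $k$ rooted at $o$.

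In the self-corrected transmission, $\Phi$ is applied independently to each block of the generations $k,2k,\dots$, and transmission resumes from the corrected signals. We say that $\Phi$ *reconstructs* if
$$\inf_n\ \mathbb E\,\big|\mathbb E(\sigma_0\mid\text{signals of generation }n)\big|>0 .$$
The generations form a Markov chain, so the expectation is nonincreasing in $n$, and it is enough to consider multiples of $k$.

For a vertex $u$ of the tree of depth $k$, let $h(u)$ be its height above $B$. Let $B_u\subseteq B$ be the set of its $n_u=r^{h(u)}$ descendants in the block, and let $S_u(y)=\sum_{v\in B_u}y_v$. We define
$$V_d(\Phi)=\sup_{Q\neq0,\ \deg Q\le d}\frac{\mathbb E\,Q(Y)^2}{\mathbb E\,Q(X)^2},\qquad \chi(\Phi)=\max_u\frac{\mathbb E\,S_u(Y)^2}{n_u},$$
where $Q$ ranges over multilinear polynomials. Both quantities are at least $1$.

Write $y^A=\prod_{v\in A}y_v$. The matrix $(\mathbb EX^AX^{A'}-\mathbb EY^AY^{A'})_{|A|,|A'|\le d}$ has zero diagonal, so it is positive semidefinite only if it vanishes. Hence $V_d=1$ if and only if any $2d$ coordinates have the same joint law in $Y$ as in $X$.

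We need three facts about the uncorrected transmission. Let
$$m=\mathbb E(\sigma\mid X),\qquad\theta=\mathbb E|m|,\qquad\tau=4k\sqrt\lambda .$$

**Lemma 2.1** *Let $rp^2\le1$.*

*i) If $S$ is the sum of the $n=r^h$ uncorrected signals $h\le k$ generations below a vertex, then $\mathbb ES^2\le(k+1)n$ and $\mathbb P(|S|\ge t)\le2\exp\big(-t^2/(2(k+1)n)\big)$ for $t>0$.*

*ii) $\mathbb E(|m|-\tau)_+\le2e^{-k^2/2}$.*

*iii) If $\lambda\ge1/N$, then $\theta\ge\sqrt\lambda/(8k^2)$.*

**Proof.** i) Let $\sigma'$ be the signal of the vertex, and let ${}^{\leftarrow}v$ be the parent of $v$. Then
$$S=(rp)^h\sigma'+\sum_{i=1}^h\ \sum_{v\text{ at depth }i}(rp)^{h-i}(\sigma_v-p\,\sigma_{{}^{\leftarrow}v}).$$
The summands are martingale differences, and those at depth $i$ lie conditionally in intervals of length $2(rp)^{h-i}$. Since $\sum_{i=0}^hr^i(rp)^{2(h-i)}\le(k+1)n$, orthogonality and the Azuma–Hoeffding inequality give the two bounds.

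ii) We use the stringy tree theorem of [2]. It says that the pair $(\sigma,X)$ can be realized by applying a channel which does not depend on $\sigma$ to signs $\xi_1,\dots,\xi_N$ that, given $\sigma$, are independent with mean $p^k\sigma$. Thus $m=\mathbb E(\hat m\mid X)$, where
$$\hat m=\mathbb E(\sigma\mid\xi)=\tanh\Big(\operatorname{artanh}(p^k)\sum_i\xi_i\Big).$$
We have $\operatorname{artanh}(p^k)\le2p^k$ and $Np^k\le\sqrt N$. By Hoeffding's inequality $|\sum\xi_i|\le2k\sqrt N$, and hence $|\hat m|\le\tau$, outside an event of probability $2e^{-k^2/2}$. As $|\hat m|\le1$, Jensen's inequality gives ii).

iii) Since $\mathbb E(mS_o(X))=(rp)^k=\sqrt{N\lambda}$, part i) gives $\mathbb Em^2\ge\lambda/(k+1)$. Now take expectations in $m^2\le\tau|m|+(|m|-\tau)_+$ and use ii). $\blacksquare$

## 3 Reconstruction with rare tumors

**Theorem 3.1** *Let $rp^2\le1$ and $1\le V\le N^d$. If*
$$\lambda\,(NV)^{1/(d+1)}\ge k^{10},$$
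*then some symmetric rule with $V_d\le V$ reconstructs.*

Let $b$ be the sign of $m$, with a fair coin breaking ties, so that $\mathbb E\sigma b=\theta$. Put $\rho=\theta/2$. Our rules encode $b$ in $Y$, and the next lemma says how robust the encoding has to be.

**Lemma 3.2** *Let $\Phi$ commute with the sign flip. Given $(\sigma,X,b,Y)$, let $Z_v$, $v\in B$, be independent signs with means $\rho Y_v$. If $b$ can be guessed from $Z$ with error probability at most $\theta/4$, then $\Phi$ reconstructs.*

**Proof.** Let $\Delta_l$ be the correlation between $\sigma_0$ and its maximum likelihood estimate from generation $lk$, with fair tie breaking. By the flip symmetry, this estimate is right with probability $(1+\Delta_l)/2$ whatever the value of $\sigma_0$.

We have $\Delta_0=1$. Suppose that $\Delta_l\ge\rho$. Estimate each $Y_v$ of the first block from its descendants in generation $(l+1)k$, and add independent noise to bring the correlation down to $\rho$. This produces $Z$, and therefore a guess $\hat b$. Hence
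$$\Delta_{l+1}\ge\mathbb E\sigma\hat b\ge\theta-2\,\mathbb P(\hat b\ne b)\ge\rho.\qquad\blacksquare$$

We also use the dual BCH code [11, Chapter 9]. For $n=2^\ell-1$ large, and $a_1,\dots,a_d$ independent and uniform in $\mathbb F_{2^\ell}$, a *random codeword* is
$$\omega_\alpha=(-1)^{\operatorname{Tr}(a_1\alpha+a_2\alpha^3+\dots+a_d\alpha^{2d-1})},\qquad\alpha\in\mathbb F_{2^\ell}\setminus\{0\}.$$
The $(n+1)^d$ codewords form a group under coordinatewise multiplication. Any $2d$ coordinates of $\omega$ are independent fair signs. By the Carlitz–Uchiyama bound, every codeword other than $(1,\dots,1)$ satisfies
$$\Big|\sum_\alpha\omega_\alpha\Big|\le2d\sqrt{n+1}.\tag{1}$$

**Proof of Theorem 3.1.** Let $M$ be the least power of $r$ which is at least $k^7/\lambda$. The hypothesis gives $\lambda\ge1/N$. Together with Lemma 2.1 iii), it also gives
$$k^7\le M\le N,\qquad M^{d+1}\le NV/k^4,\qquad\rho^2M\ge ck^3.\tag{2}$$
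We call *patches* the $N/M$ sets $B_u$ of size $M$, and we fix $n=2^\ell-1\in[M/10,M/4]$.

The rule first draws a sample $X'$ of $\mu$, independent of $X$, through the FK representation. Each edge is open with probability $p$ and then copies the signal, while a closed edge replaces it by a fair sign. A vertex of $B$ is *free* if the edge to its parent is closed.

In each patch with at least $n$ free vertices, select a uniformly random ordered list of $n$ distinct free vertices. In the other patches select none. Let $\mathcal F$ be generated by $X$, $b$, the selection, and the unselected coordinates of $X'$. Given $\mathcal F$, the selected coordinates of $X'$ are independent fair signs. The output $Y$ is obtained from $X'$ as follows.

**a)** If $M^{d+1}\le N/k^2$, each selected list is overwritten by $b\omega$, with an independent random codeword $\omega$ for each patch.

**b)** Otherwise, one patch is chosen uniformly, and its selected vertices are all set equal to $b$.

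The rule is symmetric. Indeed, $m$ is odd and invariant under automorphisms, the law of $Y$ given $b$ is invariant under automorphisms, and reversing $b$ flips this law.

We now bound $V_d$. In case a), the selected coordinates of $Y$ are $2d$-wise independent fair signs given $\mathcal F$, so $V_d=1$.

In case b), condition on $\mathcal F$ and write $Q=\sum_Ac_A\xi^A$ in the selected coordinates $\xi$. Then $Q(X')$ has mean square $\sum_Ac_A^2$. Suppose that the list $J$ is overwritten, and group the monomials according to $A\cap J$, which has at most $M^d$ nonempty values. By Cauchy–Schwarz, the mean square of $Q(Y)$ is at most
$$2\sum_Ac_A^2+2M^d\sum_{A\cap J\ne\emptyset}c_A^2 .$$
Each $A$ meets at most $d$ of the $N/M$ patches, so $V_d\le2+2dM^{d+1}/N\le2+2dV/k^4$. In case b), (2) gives $V\ge k^2$, and therefore $V_d\le V$.

It remains to guess $b$ from $Z$. Call a patch a *tumor* if the rule writes $(b,\dots,b)$ on $n$ selected vertices of it. Recall that $1-p>0.29$. By (2), Lemma 2.1 i) and Hoeffding's inequality, the following hold in all patches, outside an event of probability $CNe^{-ck^3}$:

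- there are at least $n$ free vertices;
- the sums of $X'$ over the patch and over its selected vertices are at most $n/30$ in absolute value;
- the sum of $Z_v-\rho Y_v$ over the patch is at most $\rho n/10$ in absolute value.

When all patches have $n$ free vertices, there is a tumor in case b). In case a) there is one except with probability $(1-M^{-d})^{N/M}\le e^{-k^2}$.

On these events, by (1), the sum of $Z$ over a patch is within $\rho n/5$ of $\rho nb$ for a tumor, and within $\rho n/5$ of $0$ otherwise. So the patch sum of largest absolute value has sign $b$. The error probability is at most $2e^{-k^2}\le\theta/4$, and Lemma 3.2 applies. $\blacksquare$

## 4 Limit of the critical points of symmetric rules

In this section we show that no symmetric rule does substantially better.

**Theorem 4.1** *Let $rp^2\le1$. If a symmetric rule $\Phi$ reconstructs, then*
$$V_d(\Phi)\ge\frac{k^{-C}}{N\lambda^{d+1}}\qquad\text{and}\qquad\chi(\Phi)\ge\frac{k^{-C}}{N\lambda^2}.$$

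Let $p_c(k,d,V)$ be the infimum of the $p$ for which some symmetric rule with $V_d\le V$ reconstructs. Solving for $p$ in Theorems 3.1 and 4.1 we obtain

**Corollary 4.2** *For $1\le V\le N^d$,*
$$k^{-C/k}\le p_c(k,d,V)\,\sqrt r\,(NV)^{\frac1{2k(d+1)}}\le k^{5/k}.$$
*In particular, for $0\le a\le d$,*
$$\lim_{k\to\infty}p_c(k,d,r^{ak})=r^{-\frac12-\frac{1+a}{2d+2}}.$$

The bound on $\chi$ shows that tumors are necessary.

**Corollary 4.3** *Let $0\le\delta\le1/4$ and $p\le r^{-1+\delta}$. If a symmetric rule reconstructs, then for some vertex $u$*
$$\mathbb P\big(\sigma S_u(Y)\le-k^{-C}N^{1-4\delta}\big)\ge k^{-C}N^{-4\delta}.$$

For fixed $\delta<1/8$, the same event for $X$ has probability doubly exponentially small in $k$, by Lemma 2.1 i).

The plan of the proof is as follows. By symmetry, later generations see a noisy copy of a random automorphic image of $Y$. We encode the law of this image in a polynomial and normalize it so that its parts of degree $1,\dots,d$ are centered under $\mu$. Lemmas 4.4 and 4.5 control these parts using only $V_d$, and Lemma 4.6 shows that they control all the others. Lemma 4.7 deduces that the noisy copy hardly depends on $Y$.

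We assume $rp^2\le1$ from now on. We write $w\le u$ if $w$ is $u$ or one of its descendants in the tree of depth $k$, and $u_1,\dots,u_r$ for the children of $u$. Note that
$$\sum_{w\le u}n_w\le(k+1)n_u.\tag{3}$$

We work with polynomials $f=\sum_{A\subseteq B}f(A)z^A$, multiplied under the convention $z_v^2=0$. Let $f_j$ be the part of degree $j$, and put
$$\|f\|_x^2=\sum_Ax^{|A|}f(A)^2,\qquad\|f\|=\|f\|_1 .$$
These norms are multiplicative on polynomials in disjoint sets of variables. In general, for $0<\alpha<1$,
$$\|fg\|_x\le\|f\|_{x/\alpha}\,\|g\|_{x/(1-\alpha)}.\tag{4}$$
This is Cauchy–Schwarz applied to $(fg)(A)=\sum_{I\subseteq A}f(I)g(A\setminus I)$ with the weights $\alpha^{|I|}(1-\alpha)^{|A\setminus I|}$, whose sum is $1$. In particular $\|f_ig_j\|^2\le2^{i+j}\|f_i\|^2\|g_j\|^2$.

Let $\Pi_u$ be the operator which averages over the automorphisms of the subtree of $u$. It preserves degrees and contracts each norm. For $y\in\{-1,1\}^B$ let
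$$P_u(y)=\Pi_u\prod_{v\in B_u}(1+y_vz_v).$$

We define the normalized polynomials $K_u=K_u(y)$ recursively. For $v\in B$ let $K_v=1+y_vz_v$ and $W_v=1$. For $u\notin B$ let
$$G_u=\Pi_u\prod_{i=1}^rK_{u_i},\qquad K_u=G_uW_u,$$
where $W_u$ is the part of degree at most $d$ of the inverse of $\mathbb E\,G_u(X)$. The inverse exists because the constant term is $1$.

The polynomial $W_u$ does not depend on $y$. It is invariant under the automorphisms of the subtree of $u$, and up to renaming variables it depends only on $h(u)$. By induction,
$$K_u(y)=P_u(y)\prod_{w\le u}W_w,\qquad \mathbb E\,K_{u,j}(X)=0\quad(1\le j\le d).\tag{5}$$
So the coefficients of $K_{u,j}$ are polynomials of degree at most $j$ in $y$. Also $W_{u,1}=0$, whence $\|K_{u,1}\|^2=S_u(y)^2/n_u$.

For $1\le j\le d$ and $u\notin B$ we have $K_{u,j}=\Pi_u\sum_iK_{u_i,j}+D_{u,j}$, where
$$D_{u,j}=\sum_{\substack{j_0+j_1+\dots+j_r=j\\ j_1,\dots,j_r<j}}W_{u,j_0}\ \Pi_u\prod_{i=1}^rK_{u_i,j_i}.\tag{6}$$
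Setting $D_{v,j}=K_{v,j}$ for $v\in B$ and iterating, we get $K_{w,j}=\Pi_w\sum_{u\le w}D_{u,j}$.

Each $D_{u,j}$ is invariant under the automorphisms of the subtree of $u$. It therefore has a well defined copy $\tilde D_{u,j}$ in the variables of one fixed tree of height $h(u)$. The operator $\Pi_w$ replaces each of the polynomials at height $h$ by a copy of their average, and these copies are orthogonal. Hence
$$\|K_{w,j}\|\le\sum_{h=0}^{h(w)}r^{-(h(w)-h)/2}\ \Big\|\sum_{u\le w,\ h(u)=h}\tilde D_{u,j}\Big\|.\tag{7}$$

**Lemma 4.4** *For $1\le j\le d$, $q\ge2$ and all $u$,*
$$\|W_{u,j}\|\le k^C,\qquad \big(\mathbb E\|K_{u,j}(X)\|^q\big)^{1/q}\le k^{C_q},$$
*where $C_q$ depends only on $r$, $d$ and $q$.*

**Proof.** We use induction on $j$, for all $q$ at once. For $1\le i\le j$, the terms of $G_{u,i}$ in which one child carries the whole degree have mean zero by (5). The other terms are products of parts of degree less than $i$. By Hölder's inequality and the induction hypothesis, $\|\mathbb EG_{u,i}(X)\|\le k^C$. The identity
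$$W_{u,j}=-\sum_{i=1}^jW_{u,j-i}\,\mathbb EG_{u,i}(X)$$
then gives the first bound. By (6), $\|D_{u,j}(X)\|$ has $L^q$ norm at most $k^{C_q}$, and by (5), $D_{u,j}(X)$ has mean zero.

Fix $w$ and $h$, and let $n=r^{h(w)-h}$. Given the signals $\sigma_u$ at height $h$, the $n$ vectors $\tilde D_{u,j}(X)$ in (7) are independent. Their conditional means are $\sigma_u\beta$, where $\beta=\mathbb E(\sigma_u\tilde D_{u,j}(X))$ does not depend on $u$ and $\|\beta\|\le k^C$.

Independent centered vectors in a Hilbert space satisfy the Marcinkiewicz–Zygmund inequality $\|\sum\xi_i\|_{L^q}\le C_q(\sum\|\xi_i\|_{L^q}^2)^{1/2}$ (see [12]). We apply it, conditionally, to $\sum_u(\tilde D_{u,j}-\sigma_u\beta)$, and we apply Lemma 2.1 i) to $\beta\sum_u\sigma_u$. Both sums have $L^q$ norm at most $k^{C_q}\sqrt n$, and (7) completes the induction. $\blacksquare$

Put $a_{u,0}=1$ and $a_{u,j}=1+\|K_{u,j}\|^2$ for $1\le j\le d$. Define the functions of $y$
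$$L_w=\max_{u\le w,\ 1\le j\le d}a_{u,j}^{1/j},\qquad\Lambda=\Big(\sum_{w\le o}L_w^{d+1}\Big)^{1/(d+1)},$$
so that $1\le L_w\le\Lambda$.

The quantity $L_w^{d+1}$ scales like a polynomial of degree $2d+2$ in $y$, while $V_d$ controls only degree $2d$. The next lemma removes exactly two degrees, at the price of a single factor $n_w$.

**Lemma 4.5** *For every rule, $\mathbb E\Lambda(Y)\le k^C(NV_d)^{1/(d+1)}$. If $d=1$, then also $\mathbb E\Lambda(Y)\le k^C(N\chi)^{1/2}$.*

**Proof.** Call *product of order $s$* any product, possibly empty, of factors $a_{u,j}$ whose indices $j$ add up to at most $s$. It is a sum of squares of polynomials of degree at most $s$ in $y$. By the definition of $V_d$, Hölder's inequality and Lemma 4.4, a product of order $d$ evaluated at $Y$ has mean at most $k^CV_d$.

We claim that for $0\le s<j\le d$ and every $w$,
$$a_{w,j}\le L_w^{\,j-1-s}R_{w,j,s},\tag{8}$$
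where $R_{w,j,s}$ is the sum of a list of at most $k^Cn_w$ products of order $s$. The list may have repetitions, and it does not depend on $y$.

We prove (8) by induction on $j$. By (7) and Cauchy–Schwarz, $\|K_{w,j}\|^2\le(k+1)\sum_{u\le w}\|D_{u,j}\|^2$. By (6) and Lemma 4.4,
$$a_{w,j}\le k^C\Big(n_w+\sum_{u\le w,\ u\notin B}\ \ \sum_{\substack{j_1+\dots+j_r\le j\\ j_1,\dots,j_r<j}}\ \prod_{i=1}^ra_{u_i,j_i}\Big).$$
In view of (3), it is enough to bound each product here by $L_w^{j-1-s}$ times a sum of at most $k^Cn_u$ products of order $s$. If $\sum_ij_i\le s$ there is nothing to prove, and this covers the case $j=1$.

Otherwise, number the children so that $j_1$ is the largest index. Let $e\in\{1,\dots,r\}$ be the largest integer with $j_2+\dots+j_e\le s$, and put $s'=s-(j_2+\dots+j_e)$. Then $0\le s'<j_1$. Indeed, if $e<r$ then $s'<j_{e+1}\le j_1$, and if $e=r$ this follows from $\sum_ij_i>s$.

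We apply the induction hypothesis to the first factor, keep the factors $2,\dots,e$, and bound each remaining one by $L_w^{j_i}$:
$$\prod_{i=1}^ra_{u_i,j_i}\le L_w^{\,j_1-1-s'+\sum_{i>e}j_i}\ R_{u_1,j_1,s'}\prod_{i=2}^ea_{u_i,j_i}.$$
The exponent equals $\sum_ij_i-1-s\le j-1-s$, and the rest is a sum of at most $k^Cn_u$ products of order $s$. This proves (8).

Now write $d=q_jj+s_j$ with $0\le s_j<j$. If $(u,j)$ attains the maximum in $L_w$, then $a_{u,j}=L_w^j$, and (8) gives $L_w^{s_j+1}\le R_{u,j,s_j}$. Therefore, for every $y$,
$$L_w^{d+1}\le\sum_{u\le w}\sum_{j=1}^da_{u,j}^{q_j}R_{u,j,s_j}.$$
Using (3) twice, we see that $\Lambda^{d+1}$ is bounded by a fixed sum of at most $k^CN$ products of order $d$. Jensen's inequality gives the first assertion.

If $d=1$, then $a_{u,1}=1+S_u^2/n_u\le2n_u$. So $L_w^2\le\sum_{u\le w}2n_ua_{u,1}$, and $\mathbb Ea_{u,1}(Y)\le2\chi$. The second assertion follows in the same way. $\blacksquare$

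**Lemma 4.6** *There is a constant $C_1$ such that $x\Lambda(y)\le k^{-C_1}$ implies $\|K_o(y)-1\|_x^2\le7x\Lambda(y)$.*

**Proof.** Let $x_h=x(1+1/k)^{k-h}\le3x$. Write $f^{>d}$ and $f^{\le d}$ for the parts of $f$ of degree larger than $d$ and at most $d$. For $u$ at height $h$, put $H_u=\|K_u^{>d}\|_{x_h}^2$. We show by induction on $h$ that
$$H_u\le k^{C_2}(1+1/k)^{(r+1)h}\sum_{w\le u}(xL_w)^{d+1},\tag{9}$$
with $C_2$ not depending on $C_1$.

If $C_1$ is large enough, (9) gives $H_u\le3^{r+1}k^{C_2}(x\Lambda)^{d+1}\le x\Lambda$. The degrees $1,\dots,d$ contribute at most $\sum_{j\ge1}(3xL_u)^j\le6x\Lambda$ to the squared norm. So (9) implies
$$\|K_u-1\|_{x_h}^2\le7x\Lambda\le1/k,\tag{10}$$
which for $u=o$ is the assertion.

For $u\in B$ we have $H_u=0$. Let $h\ge1$, and expand $\prod_iK_{u_i}$ into homogeneous parts. In a term of total degree larger than $d$, either some factor has degree larger than $d$, or all factors have degree at most $d$. Using (10) for the children in the first case, and the definition of $L_u$ in the second, we get
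$$\|G_u^{>d}\|_{x_{h-1}}^2\le(1+1/k)^{r-1}\sum_iH_{u_i}+C(xL_u)^{d+1}.$$

Next,
$$K_u^{>d}=G_u^{>d}W_u+(G_u^{\le d}W_u)^{>d}.$$
Since $x\le k^{-C_1}$, Lemma 4.4 gives $\|W_u\|^2_{(k+1)x_h}\le1+1/k$. By (4) with $\alpha=k/(k+1)$,
$$\|G_u^{>d}W_u\|_{x_h}^2\le(1+1/k)\,\|G_u^{>d}\|^2_{x_{h-1}}.$$
The second term is a sum of products $G_{u,i}W_{u,j}$ with $i,j\le d<i+j$. As $\|G_{u,i}\|^2\le CL_u^i$ and $xL_u\le1$, its squared norm $\|\cdot\|_{x_h}^2$ is at most $k^C(xL_u)^{d+1}$.

Finally, the inequality $(a+a')^2\le(1+1/k)a^2+(k+1)a'^2$ gives
$$H_u\le(1+1/k)^{r+1}\sum_iH_{u_i}+k^{C_2}(xL_u)^{d+1},$$
which proves (9). $\blacksquare$

We now pass from polynomials to observations. Let $\pi$ be a symmetric probability law on $\{\zeta\in\mathbb R:|\zeta|\le1-6^{-r}\}$, with variance $x$. For $\zeta\in\mathbb R^B$ put $f[\zeta]=\sum_Af(A)\zeta^A$. This evaluation is linear in $f$, but not multiplicative. Integrals below are with respect to $\pi^{\otimes B}$. We abbreviate $P_y=P_o(y)$ and $K_y=K_o(y)$, and note that $P_y[\zeta]$ is a positive probability density.

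**Lemma 4.7** *For all $y,y'\in\{-1,1\}^B$,*
$$\mathcal D(y,y'):=\int\frac{(P_y[\zeta]-P_{y'}[\zeta])^2}{P_y[\zeta]+P_{y'}[\zeta]}\le k^Cx\,\big(\Lambda(y)+\Lambda(y')\big).$$

**Proof.** Let $x'=6^rx$. We first show that for every polynomial $f$,
$$\int\frac{(P_yf)[\zeta]^2}{P_y[\zeta]}\le\|f\|_{x'}^2 .\tag{11}$$
This is a version of [8, Proposition 2.2]. Since $(a,a')\mapsto a^2/a'$ is convex, it is enough to prove it with $P_y$ replaced by a single product $P=\prod_v(1+y_vz_v)$. In that case
$$(Pf)[\zeta]=P[\zeta]\sum_Af(A)\prod_{v\in A}\frac{\zeta_v}{1+y_v\zeta_v}.$$
Under the density $P[\zeta]$, the variables $\zeta_v/(1+y_v\zeta_v)$ are independent and centered, with variance at most $x'$. This gives (11).

By (5) we have $P_{y'}K_y=P_yK_{y'}$, and therefore
$$P_y-P_{y'}=P_{y'}(K_y-1)-P_y(K_{y'}-1).$$
Evaluate at $\zeta$, and use $(a-a')^2/(g+g')\le a^2/g+a'^2/g'$ and (11). We obtain
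$$\mathcal D(y,y')\le\|K_y-1\|_{x'}^2+\|K_{y'}-1\|_{x'}^2 .$$
If $x'(\Lambda(y)+\Lambda(y'))\le k^{-C_1}$, the assertion follows from Lemma 4.6. Otherwise it follows from $\mathcal D\le2$. $\blacksquare$

**Proof of Theorem 4.1.** By Lemma 4.5, used with $d=1$ for the bound on $\chi$, it is enough to find $C_3$ such that a symmetric rule with
$$\lambda\,\mathbb E\Lambda(Y)\le k^{-C_3}\tag{12}$$
does not reconstruct.

For $l\ge1$, let $\pi_l$ be the law of the conditional mean of $\sigma_0$ given generation $lk$, and let $\eta_l$ be its variance. We have to show that $\eta_l\to0$.

The law $\pi_l$ is symmetric, by the flip symmetry. The root acts only through the $r$ edges leaving it, so its likelihood ratio is at most $\big(\frac{1+p}{1-p}\big)^r\le6^r$. Hence $\pi_l$ is supported on $|\zeta|\le1-6^{-r}$, and Lemma 4.7 applies with $\pi=\pi_l$.

For $v$ in the first block, let $\zeta_v$ be the conditional mean of $Y_v$ given its descendants in generation $(l+1)k$. The $\zeta_v$ are sufficient for $\sigma=\sigma_0$. Given $(\sigma,Y)$ they are independent, with laws $(1+Y_v\zeta)\pi_l(d\zeta)$. The law of $(\sigma,Y)$ is invariant under automorphisms, so given $\sigma$ their joint density is $\mathbb E(P_Y[\zeta]\mid\sigma)$. Therefore
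$$\eta_{l+1}=\int\frac{F_1^2}{F_0},\qquad F_0=\mathbb E\,P_Y[\zeta],\qquad F_1=\mathbb E(\sigma P_Y[\zeta])=\mathbb E(mP_Y[\zeta]).$$

We first show that $\eta_l$ becomes very small. Let $m'$ be $m$ truncated to $[-\tau,\tau]$, and let $m''=m-m'$. By Cauchy–Schwarz and Lemma 2.1 ii),
$$\int\frac{\big(\mathbb E(m''P_Y[\zeta])\big)^2}{F_0}\le\mathbb E\,m''^2\le2e^{-k^2/2}.$$
Let $Y'$ be a copy of $Y$ independent of $(X,Y)$. Since $\mathbb Em'=0$, we have $\mathbb E(m'P_Y)=\mathbb E(m'(P_Y-P_{Y'}))$. Cauchy–Schwarz with the weight $P_Y[\zeta]+P_{Y'}[\zeta]$ gives
$$\int\frac{\big(\mathbb E(m'P_Y[\zeta])\big)^2}{F_0}\le2\tau^2\,\mathbb E\,\mathcal D(Y,Y').$$
By Lemma 4.7 and (12), if $C_3$ is large enough,
$$\eta_{l+1}\le k^C\lambda\,\mathbb E\Lambda(Y)\,\eta_l+4e^{-k^2/2}\le\tfrac12\eta_l+4e^{-k^2/2}.$$
So $\eta_l\le9e^{-k^2/2}\le N^{-3}$ for all large $l$.

For such $l$ we linearize. Since $|F_1|\le F_0$, considering separately $F_0\ge1/2$ and $F_0<1/2$ gives
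$$F_1^2/F_0\le2F_1^2+2(F_0-1)^2 .$$
The monomials $\zeta^A$ are orthogonal, with squared norms $\eta_l^{|A|}$. By the flip symmetry, $F_1$ contains only odd monomials and $F_0-1$ only nonconstant even ones. All coefficients are at most $1$ in absolute value, and each linear coefficient of $F_1$ equals $\mathbb E(mS_o(Y))/N$. Thus
$$\eta_{l+1}\le2\eta_l\,\frac{\big(\mathbb E(mS_o(Y))\big)^2}N+2N^2\eta_l^2 .$$
We have $\mathbb Em^2\le2\tau^2+4e^{-k^2/2}$ and $S_o^2/N\le\min(\Lambda,N)$. So the fraction is at most $2\tau^2\mathbb E\Lambda(Y)+4Ne^{-k^2/2}$, which by (12) is at most $1/8$. Hence $\eta_{l+1}\le\eta_l/2$ for all large $l$. $\blacksquare$

**Proof of Corollary 4.3.** Take $u$ attaining the maximum in $\chi$, and let $U=\max(-\sigma S_u(Y),0)$. By the bound on the likelihood ratio used above, each value of $\sigma$ has conditional probability at least $c$ given $Y$. So $\mathbb EU^2\ge Tn_u$, with $T=c\chi$.

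Since $U\le n_u$, it follows that $T\le n_u$ and
$$\mathbb P(U\ge T/2)\ge\mathbb P(U^2\ge Tn_u/2)\ge\frac T{2n_u}\ge\frac T{2N}.$$
Finally $\lambda\le N^{-1+2\delta}$, so Theorem 4.1 gives $T\ge k^{-C}N^{1-4\delta}$. $\blacksquare$

## 5 Exchange of siblings

The automorphisms entered section 4 through the fact that the order of siblings carries no information. If a rule may use this order, no tumors are needed.

**Theorem 5.1** *Let $rp^2\le1$ and $(rp)^{2k}\ge k^7$. There is a rule which commutes with the sign flip, only exchanges signals of siblings, has $V_d=1$, and reconstructs.*

For every fixed $p\in(1/r,1/\sqrt r\,]$ the hypothesis holds when $k$ is large. The rule leaves $S_u$ unchanged for all $u\notin B$. So Theorem 4.1 and its corollaries fail without the tree symmetry.

**Proof.** Fix $n=2^\ell-1\in[N/8,N/3]$ disjoint ordered pairs of siblings in $B$. Call a pair *discordant* if its two signals differ. The pairs are discordant independently, each with probability $(1-p^2)/2\ge1/4$.

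The rule draws a random codeword $\omega$ and, whenever the $i$-th pair is discordant, arranges it as $(b\omega_i,-b\omega_i)$. This commutes with the sign flip.

Condition on the unordered contents of the pairs, on the remaining signals of the block, and on the coin used for ties. These determine $b$, because $m$ is invariant under exchanges of siblings. The orders of the discordant pairs are then independent fair signs in $X$, and $2d$-wise independent fair signs in $Y$. Hence $V_d=1$.

Let $Z$ be as in Lemma 3.2, and let $U_i$ be half the difference between its first and second values on the $i$-th pair. Given $(X,b,\omega)$, the $U_i\in[-1,1]$ are independent. Their means are $\rho b\omega_i$ on discordant pairs and $0$ on the others.

Choose a sign $\hat b$ and a codeword $\hat\omega$ maximizing $\hat b\sum_i\hat\omega_iU_i$. If $\hat b\ne b$, then the codeword $\omega'=\omega\hat\omega$ satisfies
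$$\sum_{i:\ \omega_i'=1}b\,\omega_iU_i\le0.\tag{13}$$

There are at most $N^d$ codewords, and by (1) each has at least $n/3$ coordinates equal to $1$. Outside an event of probability $N^de^{-cn}$, each of these sets of coordinates contains at least $n/20$ discordant pairs. For each fixed $\omega'$ the sum in (13) then has mean at least $\rho n/20$, so by Hoeffding's inequality (13) has probability at most $e^{-\rho^2n/800}$.

Since $N\lambda=(rp)^{2k}\ge k^7$, Lemma 2.1 iii) gives $\rho^2n\ge ck^3$. So $\mathbb P(\hat b\ne b)\le2N^de^{-ck^3}\le\theta/4$, and Lemma 3.2 applies. $\blacksquare$

## References

[1] A. Gandolfi, R. Guenzani, Self-correction of transmission on regular trees, arXiv:math/0703762.

[2] W. Evans, C. Kenyon, Y. Peres, L. J. Schulman, Broadcasting on trees and the Ising model, *Ann. Appl. Probab.* 10 (2000), 410–433.

[3] P. M. Bleher, J. Ruiz, V. A. Zagrebnov, On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice, *J. Stat. Phys.* 79 (1995), 473–482.

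[4] H. Kesten, B. P. Stigum, Additional limit theorems for indecomposable multidimensional Galton–Watson processes, *Ann. Math. Statist.* 37 (1966), 1463–1481.

[5] I. Benjamini, O. Gurel-Gurevich, R. Peled, On $K$-wise independent distributions and Boolean functions, arXiv:1201.3261.

[6] H. Derksen, P. Ivanov, C. H. Lee, E. Viola, Pseudorandomness, symmetry, smoothing: I, arXiv:2405.13143.

[7] T. Schramm, A. S. Wein, Computational barriers to estimation from low-degree polynomials, *Ann. Statist.* 50 (2022), 1833–1858.

[8] C. Rush, F. Skerman, A. S. Wein, D. Yang, Is it easier to count communities than find them?, arXiv:2212.10872.

[9] E. Mossel, Y. Peres, Information flow on trees, *Ann. Appl. Probab.* 13 (2003), 817–844.

[10] F. Koehler, E. Mossel, Reconstruction on trees and low-degree polynomials, arXiv:2109.06915.

[11] F. J. MacWilliams, N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.

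[12] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
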